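\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfy}{{\bf y}}
\newcommand{\bfX}{{\bf X}}
\newcommand{\tX}{\widetilde X}

\begin{document}

\title{Consensus based optimization with noise keeps the best value it passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The consensus based optimization model has no memory. We prove that, with isotropic noise of any positive strength, it nevertheless keeps the best objective value that any of its particles has visited, up to an error $O(\ln\alpha/\alpha)$ and with high probability. This holds for every Lipschitz objective, dimension, number of particles and initial configuration, and it is false without noise. Consequently, two particles minimize any Lipschitz function on an interval. In dimension $d\geq2$, the number of particles needed for accuracy $\e$ on all Lipschitz objectives is $\e^{2-d+o(1)}$.
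\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the minimization of a Lipschitz function $f:\R^d\to\R$ about which nothing else is known. The minimizers may be degenerate, and there may be many of them.

We consider the consensus based optimization model of \cite{PTTM17}, in the form studied in \cite{CCTT18}. It consists of $N\geq2$ particles solving
\begin{equation}\label{main_eq}
dX^i_t=-\lambda(X^i_t-m_t)\,dt+\sigma|X^i_t-m_t|\,dW^i_t,\qquad i=1,\dots,N.
\end{equation}
Here $\lambda>0$, $\sigma\geq0$, and the $W^i$ are independent Brownian motions in $\R^d$. We write $\bfX_t=(X^1_t,\dots,X^N_t)$ and $m_t=m(\bfX_t)$, where, for a parameter $\alpha>0$,
\[
m(\bfx)=\sum_{i=1}^N\psi^i(\bfx)x^i,\qquad \psi^i(\bfx)=\frac{\omega(x^i)}{Z(\bfx)},\qquad Z(\bfx)=\sum_{i=1}^N\omega(x^i),\qquad \omega=e^{-\alpha f}.
\]

Choi and Koo \cite{CK22} treated the case $\sigma=0$, $d=1$, $N=2$. They showed that two particles starting on either side of a unique nondegenerate minimizer of a $\mathcal C^2$ function meet within $O(\alpha^{-1/2})$ of it. Their argument has two steps: some particle must reach the minimizer, and the shape of $f$ then holds that particle nearby. They note that it is unclear how to use this strategy when $d>1$. The second step suggests the following question. \emph{If a particle passes a good point of an arbitrary landscape, does the swarm keep that value?} In other words, is
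\[
b_t:=\min_{1\leq i\leq N}f(X^i_t)
\]
almost nonincreasing? The difficulty comes from ties. When two distant particles have nearly the best value, $m_t$ lies between them, and both may be pulled uphill.

The existing theory does not answer this question. The global convergence theorems of \cite{FKR24,BRV25,BRV26} assume a unique minimizer and a growth condition around it. They pass through the mean-field equation, at the cost of constants that are exponential in $\alpha$; see \cite[Theorem 1.2]{BRV26}. Multiple minimizers are treated in \cite{FS24} for a modified mean-field equation. At the particle level, \cite{HJK20} considers common noise and initial data that are well prepared in terms of $\alpha$. The global result of \cite{CLS25} concerns regularized weights and a unique nondegenerate minimizer, with $N$ chosen after $\alpha$. Good values can also be retained by changing the model, either by adding a memory \cite{TW20} or by replacing $m_t$ with the best particle in a discrete scheme \cite[Proposition 3.1]{BHW24}.

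Our first result shows that no such change is needed when $\sigma>0$. Let $D(\bfx)=\max_{i,j}|x^i-x^j|$.

\begin{theorem}\label{thm1}
Let $\lambda,\sigma>0$. There is $C=C(d,N,\lambda,\sigma)$ such that, for every $L$-Lipschitz $f$, every $\alpha>0$, every initial configuration $\bfx_0\in\R^{Nd}$, and every $K\geq2+\alpha LD(\bfx_0)$,
\begin{equation}\label{record}
\PP\Big(b_t\leq b_s+\frac{C\ln K}{\alpha}\ \text{ for all }0\leq s\leq t\leq\ln K\Big)\geq1-\frac1K.
\end{equation}
Suppose in addition that
\begin{equation}\label{cons}
(d,N)=(1,2)\qquad\text{or}\qquad\lambda>e\sigma^2(d+2\ln N).
\end{equation}
Then the particles converge almost surely to a common limit $X_\infty$, and \eqref{record} holds with the range $0\leq s\leq t\leq\infty$, where $b_\infty=f(X_\infty)$.
\end{theorem}

On the line, two continuous paths with a common limit cover, together with that limit, the interval between their starting points. This gives the following statement.

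\begin{corollary}\label{cor}
Let $d=1$, $N=2$, $\lambda,\sigma>0$, and $x^1_0<x^2_0$. For every $L$-Lipschitz $f$ and every $K\geq2+\alpha L(x^2_0-x^1_0)$, with probability at least $1-1/K$,
\[
f(X_\infty)\leq\min_{[x^1_0,x^2_0]}f+\frac{C(\lambda,\sigma)\ln K}{\alpha}.
\]
\end{corollary}

For $d\geq2$, the particles need not pass through a minimizer, but enough of them will produce a close passage. Our second result determines how many are required. Let $\mathcal F$ be the class of $1$-Lipschitz functions on $\R^d$ having a global minimizer in $B(0,1)$, and set
\[
\gamma=\lambda-\frac{d-2}{2}\sigma^2,\qquad T_\e=\frac2\gamma\ln\frac1\e.
\]

\begin{theorem}\label{thm2}
Let $d\geq2$ and $2\lambda>d\sigma^2>0$. Let the $X^i_0$ be independent, uniformly distributed in $B(0,2)$, and independent of the noise.
\begin{itemize}
\item[(i)] For each $\beta>0$ there is $\e_0=\e_0(\beta,d,\lambda,\sigma)>0$ with the following property. If $\e<\e_0$, $N\geq\e^{2-d-\beta}$, and $\alpha\geq\alpha_0(\e,N,d,\lambda,\sigma)$, then $T_\e\leq\ln\alpha$ and, for every $f\in\mathcal F$,
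\[
\PP\big(b_t\leq\min f+\e\ \text{ for all }t\in[T_\e,\ln\alpha]\big)\geq1-\e.
\]
\item[(ii)] For each $N$ and $\e\in(0,1)$ there is $f\in\mathcal F$ such that, for every $\alpha>0$,
\[
\PP\Big(\inf_{t\geq0}b_t<\min f+\e\Big)\leq C(d,\lambda,\sigma)\,N\e^{d-2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Noise is essential. For $\sigma=0$, both Theorem \ref{thm1} and Corollary \ref{cor} fail on an open set of initial data: the two particles may each pass a global minimizer and then give up all their gain. See Section \ref{ssec:det}.
\end{remark}

\begin{remark}
The initial sample alone requires about $\e^{-d}$ points to achieve accuracy $\e$ on $\mathcal F$, and the system without noise requires at least a multiple of $\e^{1-d}$ particles. By Theorem \ref{thm2}, the exact exponent with noise is $d-2$, as the volume of the Wiener sausage \cite{S64} would suggest. In the plane, any positive power of $1/\e$ suffices. The condition $2\lambda>d\sigma^2$ is the usual one \cite{FKR24}, and $N$ does not have to grow with $\alpha$.
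\end{remark}

\begin{remark}
The power of $\alpha$ in Theorem \ref{thm1} is optimal. Indeed, for $f(x)=x$ and $\bfx_0=(0,1/\alpha)$, the variable $\alpha\sup_{s\leq t}(b_t-b_s)$ is positive and its law does not depend on $\alpha$. We do not claim that the logarithm is optimal, and we do not track the dependence of $C$ on $N$. Both theorems concern continuous time, so Theorem \ref{thm2} counts trajectories and not evaluations of $f$.
\end{remark}

Section \ref{sec:WP} collects preliminary estimates. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec:Pf1} and \ref{sec:Pf2}.

\section{Well-posedness, a priori estimates and consensus}\label{sec:WP}

We use the notation $r_i(\bfx)=|x^i-m(\bfx)|$ and $Z_t=Z(\bfX_t)$. Note that $r_i(\bfx)\leq D(\bfx)\leq2|\bfx|$ and
\begin{equation}\label{Zb}
e^{-\alpha b_t}\leq Z_t\leq Ne^{-\alpha b_t}.
\end{equation}

\begin{lemma}\label{lem_lip}
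If $\alpha f$ is $K$-Lipschitz and $\max_i|x^i-y^i|\leq\rho$, then
\[
|\ln Z(\bfx)-\ln Z(\bfy)|\leq K\rho,\qquad|m(\bfx)-m(\bfy)|\leq\big(1+K\max\{D(\bfx),D(\bfy)\}\big)\rho.
\]
\end{lemma}
\begin{proof}
The first bound is immediate. For smooth $f$ we have $\partial m/\partial x^j=\psi^j\big(I-\alpha(x^j-m)\otimes\nabla f(x^j)\big)$. Integrating along the segment and using the convexity of $D$ gives the second bound. The general case follows by mollification.
\end{proof}

Thus the coefficients of \eqref{main_eq} are locally Lipschitz and of linear growth. The system has a unique global strong solution, which is a strong Markov process.

For a vector-valued local martingale $Y$, we write $\langle Y\rangle$ for the sum of the quadratic variations of its components.

\begin{lemma}\label{lem_mart}
Let $Y$ be a continuous local martingale in $\R^k$, and let $\rho>0$.
\begin{itemize}
\item[(i)] If $|Y_0|\leq\rho$ and $d\langle Y\rangle_t\leq A(|Y_t|^2+\rho^2)\,dt$, then $\E\sup_{t\leq T}|Y_t|^2\leq8\rho^2e^{AT}$.
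\item[(ii)] If $d\langle Y\rangle_t\leq R^2dt$, then $\PP(\sup_{t\leq\delta}|Y_t-Y_0|\geq\rho)\leq C(R^2\delta/\rho^2)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
After localization, Gr\"onwall's lemma gives $\E|Y_T|^2\leq2\rho^2e^{AT}$, and Doob's inequality gives (i). For (ii), apply the Burkholder--Davis--Gundy inequality to the fourth moment.
\end{proof}

The next lemma uses the familiar $L^p$ contraction of pairwise distances (compare \cite[Lemma 2.2]{CLS25}), arranged so that the constants do not depend on $\alpha$ or $f$.

\begin{lemma}\label{lem_cons}
Assume \eqref{cons}. Then the particles converge almost surely to a common limit. Moreover, there are $\chi,C>0$, depending only on $d,N,\lambda,\sigma$, such that
\[
\PP\Big(\sup_{t\geq T}|\bfX_t-\bfX_T|>u^2e^{-\chi T}D(\bfx_0)\Big)\leq\frac Cu\qquad\text{for all }u\geq1,\ T\geq0.
\]
\end{lemma}
\begin{proof}
We may assume $D_0:=D(\bfx_0)>0$. We first show that, for some $\chi>0$,
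\begin{equation}\label{diam}
\PP\Big(\sup_{t\geq0}e^{\chi t}D(\bfX_t)\geq uD_0\Big)\leq\frac{N^2}{u}.
\end{equation}
If $(d,N)=(1,2)$, the difference $Y=X^2-X^1$ solves $dY=-\lambda Y\,dt+\sigma|Y|(\psi^1dW^2-\psi^2dW^1)$. Hence $e^{\lambda t}|Y_t|$ is a positive martingale, and \eqref{diam} holds with $\chi=\lambda$.

In the other case, put $p=2+2\ln N$ and $V=\sum_{i,j}|X^i-X^j|^p$. The drift of $V$ equals
\[
-\lambda pV+\sigma^2p(p+d-2)\sum_{i,j}|X^i-X^j|^{p-2}r_i^2.
\]
Jensen's inequality gives $\sum_ir_i^p\leq V$. By H\"older's inequality, the double sum is therefore at most $N^{2/p}V\leq eV$. So $e^{p\chi t}V_t$ is a supermartingale for $\chi=\lambda-e\sigma^2(d+2\ln N)$. Since $D^p\leq V\leq N^2D^p$, \eqref{diam} follows.

Let $\tau$ be the first time at which $e^{\chi t}D(\bfX_t)\geq uD_0$. Before $\tau$, the coefficients of \eqref{main_eq} are bounded by $CuD_0e^{-\chi t}$. Thus $\bfX_{t\wedge\tau}$ converges almost surely, and $\E\sup_{t\geq T}|\bfX_{t\wedge\tau}-\bfX_{T\wedge\tau}|\leq CuD_0e^{-\chi T}$. Markov's inequality and \eqref{diam} give the estimate. Letting $u\to\infty$ gives convergence to a common limit.
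\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec:Pf1}

By \eqref{Zb}, we must show that $Z_t$ is unlikely to drop by more than a power of $K$. The drift in \eqref{main_eq} is a bounded multiple of the diffusion coefficient, so Girsanov's theorem will reduce the problem to
\begin{equation}\label{free}
dX^i_t=r_i(\bfX_t)\,dW^i_t,\qquad\bfX_0=\bfx.
\end{equation}
The key observation is the identity
\begin{equation}\label{key}
Z(\bfx)\big(x^i-m(\bfx)\big)=\sum_{j\neq i}\omega(x^j)(x^i-x^j),
\end{equation}
whose right-hand side is affine in $x^i$ for every $f$. It makes the measure $Z^2d\bfx$ almost invariant for \eqref{free}, and this measure gives little mass to the region where $Z$ is small. Lemma \ref{lem1} turns this into a bound for one starting point, provided that no particle is very close to $m$. Lemma \ref{lem2} treats the remaining configurations, at which \eqref{free} degenerates.

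In Lemmas \ref{lem1}--\ref{lem3}, $\bfX$ solves \eqref{free}, and all constants depend only on $d$ and $N$. We assume that $K$ is larger than such a constant and that
\[
\alpha f\text{ is $K$-Lipschitz},\qquad|\bfx|\leq K,\qquad T=\ln K.
\]
We call an event \emph{typical} if its probability is at least $1-C/K$. Each lemma may also be applied with a higher power of $K$ in place of $K$. By Lemma \ref{lem_mart} (i), there is $c_0\geq1$ such that, typically,
\begin{equation}\label{confine}
\sup_{t\leq T}|\bfX_t|\leq R:=K^{c_0}.
\end{equation}

We use two classical facts about an operator $\mathcal L=\sum a_{kl}\partial_{kl}$ that is uniformly elliptic on a ball $\Omega\subset\R^n$.
\begin{itemize}
\item[(a)] If the coefficients and $\varphi$ are Lipschitz on $\overline\Omega$ and $\kappa\geq0$, then $\kappa v-\mathcal Lv=\varphi$ has a solution $v\in\mathcal C^2(\overline\Omega)$ vanishing on $\partial\Omega$ \cite[Theorem 6.14]{GT}.
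\item[(b)] If $v\in\mathcal C^2(\overline\Omega)$, $v\geq0$, and $\mathcal Lv\geq0$, then the value of $v$ at the center is at most $C|\Omega|^{-1}\int_\Omega v$. Here $C$ depends only on $n$ and the ellipticity ratio \cite[Theorem 9.20]{GT}.
\end{itemize}

\begin{lemma}\label{lem1}
There is $C_1$ such that, if $\min_ir_i(\bfx)\geq1/K$, then typically $Z_t\geq K^{-C_1}Z_0$ for all $t\leq T$.
\end{lemma}
\begin{proof}
Let $n=Nd$, $\kappa=n+1$, $\Omega=B(0,2R)\subset\R^n$, and $z=\vartheta Z(\bfx)$, where $0<\vartheta\leq1/10$. Choose a Lipschitz function $\varphi$ on $\overline\Omega$ with ${\bf1}_{\{Z\leq2z\}}\leq\varphi\leq{\bf1}_{\{Z\leq3z\}}$. For $\e>0$, set
\[
a_i=r_i^2+\e Z^{-2},\qquad\mathcal L=\frac12\sum_{i=1}^Na_i\Delta_i,
\]
where $\Delta_i$ is the Laplacian in the position of particle $i$. Let $v$ be given by (a). The maximum principle shows that $v\geq0$.

\emph{Step 1: an integral bound.} By \eqref{key}, $a_iZ^2$ is a nonnegative quadratic polynomial in the position of particle $i$, and
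\[
\Delta_i(a_iZ^2)(\bfy)=2d\Big(\sum_{j\neq i}\omega(y^j)\Big)^2\leq2dZ(\bfy)^2.
\]
Fix the other positions and apply Green's formula on the corresponding slice of $\Omega$. On the boundary of the slice, $v$ vanishes and its outward derivative is nonpositive. Integrating over the other positions, we obtain $\int_\Omega a_iZ^2\Delta_iv\leq2d\int_\Omega vZ^2$. Summation gives $\int_\Omega Z^2\mathcal Lv\leq n\int_\Omega vZ^2$, and hence
\begin{equation}\label{integral}
\int_\Omega vZ^2\leq\int_\Omega\varphi Z^2\leq9z^2|\Omega|.
\end{equation}

\emph{Step 2: a pointwise bound.} Consider the ellipsoid $\mathcal E\subset\Omega$ parametrized by
\[
y^i=x^i+K^{-5}r_i(\bfx)u^i,\qquad|(u^1,\dots,u^N)|<1.
\]
Its volume is at least $cK^{-6n}$. On $\mathcal E$ we have $|y^i-x^i|\leq2K^{-4}$ and $D(\bfy)\leq3K$. Lemma \ref{lem_lip} therefore gives
\[
|r_i(\bfy)-r_i(\bfx)|\leq8K^{-2}\leq\tfrac12r_i(\bfx),\qquad Z(\bfy)\geq\tfrac12Z(\bfx).
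\]
In particular, $\varphi=0$ on $\mathcal E$. In the variables $u^i$ we thus have $\sum_ia_i\,r_i(\bfx)^{-2}\Delta_{u^i}v\geq0$, with coefficients in $[1/4,4]$ when $\e$ is small. By (b) and \eqref{integral},
\[
v(\bfx)\leq CK^{6n}R^n\vartheta^2.
\]

\emph{Step 3: the probability of a drop.} Let $\bfX^\e$ solve \eqref{free} with $\sqrt{a_i}$ in place of $r_i$. Let $\tau^\e$ and $\tau$ be the exit times of $\bfX^\e$ and $\bfX$ from $\Omega$. It\^o's formula gives $v(\bfx)=\E\int_0^{\tau^\e}e^{-\kappa t}\varphi(\bfX^\e_t)\,dt$.

We have $|\sqrt{a_i}-r_i|\leq\sqrt\e/Z$, and $r_i$ is locally Lipschitz. By Gr\"onwall's lemma, along a sequence $\e\to0$ the paths of $\bfX^\e$ converge almost surely to those of $\bfX$, locally uniformly on $[0,\tau)$. In particular, $\liminf\tau^\e\geq\tau$, and Fatou's lemma yields
\begin{equation}\label{resolvent}
\E\int_0^\tau e^{-\kappa t}\varphi(\bfX_t)\,dt\leq CK^{6n}R^n\vartheta^2.
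\end{equation}

Let $\zeta$ be the first time at which $Z_t\leq z$, and let $A=\{\zeta\leq T,\ \sup_{t\leq\zeta}|\bfX_t|\leq R\}$. Put $\delta=c(KR)^{-2}$ with $c$ small. By Lemma \ref{lem_mart} (ii), conditionally on $A$, the process stays within $1/(2K)$ of $\bfX_\zeta$ during $[\zeta,\zeta+\delta]$ with probability at least $1/2$. In that case it remains in $\Omega\cap\{Z\leq2z\}$ during this interval. So \eqref{resolvent} implies
\[
\PP(A)\leq C\delta^{-1}e^{\kappa(T+1)}K^{6n}R^n\vartheta^2.
\]
This is at most $1/K$ when $\vartheta=K^{-C_1}$ and $C_1$ is large. Together with \eqref{confine}, this proves the lemma.
\end{proof}

We next consider configurations with a particle very close to $m$. While this situation lasts, $m$ hardly moves, so the particles are almost independent. Their weighted positions must also continue to balance, and this prevents a large drop of $Z$.

\begin{lemma}\label{lem2}
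There are $C_2,C_3$ with the following property. Let $\eta=K^{-C_2}$ and $\theta=\inf\{t:\min_ir_i(\bfX_t)\geq\eta\}$. Then typically $Z_t\geq K^{-C_3}Z_0$ for all $t\leq\theta\wedge T$.
\end{lemma}
\begin{proof}
We choose $C_2$ last; no other exponent in the proof depends on it. We may assume $\min_ir_i(\bfx)<\eta$. After translating space, relabeling the particles, and adding a constant to $f$, we have
\[
m(\bfx)=0,\qquad|x^j|\leq2K,\qquad\omega(x^1)=\max_j\omega(x^j)=1.
\]
In particular, $Z_0\leq N$. Define independent processes by $d\tX^j_t=|\tX^j_t|\,dW^j_t$ and $\tX^j_0=x^j$.

If $x^j=0$, then $\tX^j\equiv0$. Otherwise, in the coordinates $s=\ln|y|$ and $y/|y|\in\mathbb S^{d-1}$, the generator of $\tX^j$ is
\begin{equation}\label{polar}
\tfrac12|y|^2\Delta=\tfrac12\big(\partial_s^2+(d-2)\partial_s+\Delta_{\mathbb S^{d-1}}\big),
\end{equation}
with no angular term when $d=1$. Thus $\ln|\tX^j|$ is a Brownian motion with constant drift. Moreover, for the measure $\pi(dy)=|y|^{-d}dy$, the heat kernel bound on $\R\times\mathbb S^{d-1}$ gives
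\begin{equation}\label{density}
\PP(\tX^j_t\in E)\leq C\delta^{-d/2}\pi(E)\qquad\text{for }t\geq\delta,\quad0<\delta\leq1.
\end{equation}
For a large enough constant $c\geq1$, typically
\begin{equation}\label{annulus}
\tX^j_t\in A_j:=\{y:K^{-c}|x^j|\leq|y|\leq K^c|x^j|\}\qquad\text{for all }j\text{ and }t\leq T.
\end{equation}

\emph{Step 1: the weighted average stays close to $0$.} Put $\Lambda=4K^{2c}$ and $\mu=\eta\Lambda^{N+1}$. We claim that, typically,
\begin{equation}\label{frozen}
|m_t|\leq\mu\quad\text{and}\quad\max_j|X^j_t-\tX^j_t|\leq\mu\qquad\text{for }t\leq\theta\wedge T.
\end{equation}
One of the intervals $(\eta\Lambda^k,\eta\Lambda^{k+1}]$, $0\leq k\leq N$, contains none of the numbers $|x^j|$. Call it $(\ell,\Lambda\ell]$, and let $I=\{i:|x^i|\leq\ell\}$. Then $\min_{i\in I}r_i(\bfx)<\eta$. Define
\[
\theta'=\inf\Big\{t:\min_{i\in I}r_i(\bfX_t)\geq\eta\Big\},\qquad Y=\big((X^i)_{i\in I},\,(X^j-\tX^j)_{1\leq j\leq N}\big).
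\]
Up to time $\theta'$ we have $|m_t|\leq|Y_t|+\eta$. Hence each diffusion coefficient of $Y$ is at most $2|Y_t|+\eta$ in absolute value. Also $|Y_0|\leq\sqrt N\ell$ and $\eta\leq\ell$. If $c$ was taken large enough in terms of $d$ and $N$, Lemma \ref{lem_mart} (i) shows that typically
\[
|Y_t|+\eta\leq K^c\ell\leq\mu\qquad\text{for }t\leq\theta'\wedge T.
\]
For these times and $j\notin I$, \eqref{annulus} then gives $r_j(\bfX_t)\geq K^{-c}\Lambda\ell-2K^c\ell>\eta$. Thus $\theta'\leq T$ forces $\theta\leq\theta'$, and \eqref{frozen} follows. By increasing $C_2$, we can make $\mu$ smaller than any prescribed power of $1/K$. In particular, we take $\mu\leq K^{-2}$.

If $|x^1|\leq K^{-c-2}$, then \eqref{annulus} and \eqref{frozen} give $|X^1_t-x^1|\leq1/K$. So $Z_t\geq e^{-1}$ for $t\leq\theta\wedge T$, and we are done. From now on, assume $|x^1|>K^{-c-2}$.

\emph{Step 2: a balance relation.} Set
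\[
h(y)=\omega(y)|y|,\qquad H=\max_jh(x^j)\in[K^{-c-2},2K],\qquad S^j_t=\Big|\sum_{k\neq j}\omega(\tX^k_t)\tX^k_t\Big|.
\]
The process $S^j$ is independent of $\tX^j$. Let
\[
t_*=\theta\wedge T\wedge\inf\{t:\max_jh(\tX^j_t)\geq2H\}.
\]
Assume \eqref{annulus} and \eqref{frozen}, and let $t\leq t_*$. If $|x^j|\leq K^{-c-2}$, then $|\tX^j_t-x^j|\leq1/K$, so $\omega(\tX^j_t)\leq e$. Otherwise $|\tX^j_t|\geq K^{-2c-2}$, so $\omega(\tX^j_t)\leq4K^{2c+3}$. In both cases,
\[
\omega(X^j_t)\leq e\,\omega(\tX^j_t),\qquad\big|\omega(X^j_t)X^j_t-\omega(\tX^j_t)\tX^j_t\big|\leq C\mu\,\omega(\tX^j_t)\big(1+K|\tX^j_t|\big).
\]
Since $\sum_j\omega(X^j_t)X^j_t=Z_tm_t$, we obtain $|\sum_j\omega(\tX^j_t)\tX^j_t|\leq\nu:=K^{c'}\mu$ for a constant $c'$. Hence
\begin{equation}\label{balance}
|h(\tX^j_t)-S^j_t|\leq\nu\qquad\text{for all }j\text{ and }t\leq t_*.
\end{equation}
We take $C_2$ large enough that $\nu\leq H/16$.

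\emph{Step 3: levels that cannot be crossed.} For $|y-x^j|\leq1/K$ we have $|h(y)-h(x^j)|\leq CK^2|y-x^j|$. By Lemma \ref{lem_mart} (ii), there is $\delta=K^{-c''}$ such that, typically,
\begin{equation}\label{short}
|h(\tX^j_t)-h(x^j)|\leq H/8\qquad\text{for all }j\text{ and }t\leq\delta.
\end{equation}
Indices with $x^j=0$ have $h(\tX^j_t)=0$ and can be ignored. For each other index, $\pi(A_j)\leq C\ln K$. By Fubini's theorem, there are deterministic levels $v_j^-\in[H/2,3H/4]$ and $v_j^+\in[5H/4,3H/2]$ such that
\[
E_j^\pm:=\{y\in A_j:|h(y)-v_j^\pm|\leq\nu\}\qquad\text{satisfies}\qquad\pi(E_j^\pm)\leq\frac{C\nu\ln K}{H}.
\]
The time $t_j^\pm=\inf\{t\geq\delta:S^j_t=v_j^\pm\}$ is independent of $\tX^j$. By \eqref{density},
\[
\PP\big(t_j^\pm<\infty,\ \tX^j_{t_j^\pm}\in E_j^\pm\big)\leq\frac{C\delta^{-d/2}\nu\ln K}{H}\leq\frac1K
\]
once $C_2$ is large. On the other hand, under \eqref{annulus} and \eqref{balance}, the inequality $t_j^\pm\leq t_*$ implies the event on the left. Typically, therefore, $S^j$ avoids both levels $v_j^\pm$ on $[\delta,t_*]$.

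On $[0,\delta\wedge t_*]$, \eqref{balance} and \eqref{short} give $|S^j_t-h(x^j)|\leq3H/16$. By continuity, $S^j_t<v_j^+$ on all of $[0,t_*]$. Thus $\max_jh(\tX^j_t)<2H$ on this interval, which means that $t_*=\theta\wedge T$.

In the same way, for an index with $h(x^j)=H$, we have $S^j_t>v_j^-$ on $[0,t_*]$. For this index $h(\tX^j_t)\geq H/4$ and $|\tX^j_t|\leq2K^{c+1}$. Consequently,
\[
Z_t\geq e^{-1}\omega(\tX^j_t)\geq\frac{K^{-2c-3}}{8e}\qquad\text{for }t\leq\theta\wedge T.
\]
Since $Z_0\leq N$, the lemma follows.
\end{proof}

The two lemmas cover all starting points, so the estimate can be restarted at any time.

\begin{lemma}\label{lem3}
There is $C_4$ such that typically $Z_t\geq K^{-C_4}Z_s$ for all $0\leq s\leq t\leq T$.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem2} up to time $\theta\wedge T$. On the event $\{\theta\leq T,\ |\bfX_\theta|\leq R\}$, use the strong Markov property and Lemma \ref{lem1}, with $K^{\max\{c_0,C_2\}}$ in place of $K$. Together with \eqref{confine}, this proves the assertion for $s=0$.

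Now divide time into intervals of length $\delta=K^{-4c_0-6}$. Apply Lemma \ref{lem_mart} (ii) to $\bfX$ stopped on leaving $B(0,2R)$. On the event \eqref{confine}, and outside an event of probability $CTK^{4c_0+4}\delta\leq C/K$, we obtain $|\bfX_s-\bfX_{k\delta}|\leq1/K$ whenever $k\delta\leq s\leq(k+1)\delta\wedge T$. For such $s$ we have $Z_{k\delta}\geq e^{-1}Z_s$.

At each time $k\delta\leq T$ with $|\bfX_{k\delta}|\leq R$, apply the case $s=0$ with $K^2/\delta$ in place of $K$. The probabilities of failure sum to at most $CT/K^2$. Typically, then, $Z_t\geq K^{-C}Z_{k\delta}$ whenever $k\delta\leq t\leq T$. Taking $k=\lfloor s/\delta\rfloor$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We return to \eqref{main_eq}. If $D(\bfx_0)=0$, the particles do not move. Otherwise, change variables by $x\mapsto(x-x^1_0)/D(\bfx_0)$. The equation keeps its form, $\alpha f$ becomes $K$-Lipschitz, and $|\bfx_0|\leq\sqrt N$. Put
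\begin{equation}\label{xi}
\xi^i_t=-\frac\lambda\sigma\,\frac{X^i_t-m_t}{|X^i_t-m_t|},
\end{equation}
with $\xi^i_t=0$ if $X^i_t=m_t$. Then $dX^i=\sigma r_i(dW^i+\xi^idt)$. By Girsanov's theorem, there is an equivalent measure $\QQ$ under which $\bfX$, on $[0,\ln K]$, is the solution of \eqref{free} run at speed $\sigma^2$. Since $|\xi^i|\leq\lambda/\sigma$, we have
\[
\E_\QQ\big[(d\PP/d\QQ)^2\big]\leq K^{N\lambda^2/\sigma^2}.
\]
Apply Lemma \ref{lem3} with $K^a$ in place of $K$, where $a\geq\sigma^2$ is large. By the Cauchy--Schwarz inequality,
\[
\PP\big(Z_t<K^{-aC_4}Z_s\text{ for some }s\leq t\leq\ln K\big)\leq\big(CK^{-a+N\lambda^2/\sigma^2}\big)^{1/2}.
\]
As $K\geq2$, this is at most $1/K$ for a suitable $a=a(d,N,\lambda,\sigma)$. Now \eqref{Zb} gives \eqref{record}.

Finally, assume \eqref{cons} and return to the original variables. In Lemma \ref{lem_cons}, take $u=2CK$, where $C\geq1$ is the constant of that lemma. Take $T=a'\ln K$, with $a'\geq2$ so large that $Ku^2e^{-\chi T}\leq1$. With probability at least $1-1/(2K)$, we then have $|b_t-b_T|\leq1/\alpha$ for all $t\in[T,\infty]$. Combining this with \eqref{record}, applied with $K^{a'}$ in place of $K$, proves the second assertion.
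\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec:Pf2}

In view of Theorem \ref{thm1}, part (i) reduces to showing that some particle comes close to a minimizer, which we place at the origin. The particles are not independent, and any of them slows down when $m_t$ approaches it. We show that if the swarm avoids a small ball around the origin, then $m_t$ must stay close to the origin. The swarm then contracts towards that point, and the argument can be repeated at a smaller scale.

The next two lemmas hold for \eqref{main_eq} with an \emph{arbitrary} continuous adapted process $m_t$. Their constants do not depend on this process or on $N$. We assume $d\geq2$ and $\gamma>0$, and we let $G_\pm$ be the closed balls of radius $1/4$ centered at $\pm e_1/2$.

\begin{lemma}\label{lem4}
Let $\ell\geq1$ and $\rho,\beta>0$. There is $c>0$ such that the following holds for all $\e\in(0,1)$. Suppose that each of $G_\pm$ contains at least $n$ particles at time $0$. Then, with probability at least $1-2\exp(-cn\e^{d-2+\beta})$, either some particle meets $\overline B(0,\e)$ during $[0,\ell]$, or
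\begin{equation}\label{quiet}
\int_0^\ell|m_t|^2\,dt\leq\rho^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_\pm$ be the convex hull of $G_\pm\cup\{0\}$. For $x\in\Gamma_+$ and $y\in\Gamma_-$, we have $x\cdot y\leq0$, and hence $|x|\leq|x-y|$. It follows that
\begin{equation}\label{cones}
|z|\leq2\operatorname{dist}(z,\Gamma_+)+\operatorname{dist}(z,\Gamma_-)\qquad\text{for all }z\in\R^d.
\end{equation}
Choose $w\in(0,1/4)$ with $3w(\sqrt\ell+1/\sigma)\leq\rho$. Let $U_\pm$ be the open $w$-neighborhood of $\Gamma_\pm$. At the cost of changing $c$, we may assume $\e\leq w/2$.

Fix a sign and omit it from the notation. Let $h(x,a)$ be the probability that a standard Brownian motion started at $x$ meets $\overline B(0,\e)$ before leaving $U$ and before time $w^2-a$. The Dirichlet heat kernel of $U$ is bounded below on $G\times\overline B(0,w/2)$ for times in $[w^2/2,w^2]$. So, starting from $G$, the killed motion spends an expected time of at least $c\e^d$ in $\overline B(0,\e)$ before time $w^2$. From any starting point, this expected time is at most
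\[
\int_0^1\min\{1,C\e^dt^{-d/2}\}\,dt\leq C\e^2\ln(1/\e).
\]
The strong Markov property gives $h(x,0)\geq c\e^{d-2}/\ln(1/\e)$ on $G$. With $q=1+\beta/d$, we deduce that
\begin{equation}\label{hit}
h(x,0)^q\geq c\e^{d-2+\beta}\qquad\text{for }x\in G.
\end{equation}

For a particle starting in $G$, let $A^i_t=\sigma^2\int_0^t|X^i_s-m_s|^2ds$. Follow the particle until it meets $\overline B(0,\e)$, leaves $U$, or has $A^i_t=w^2$. Call it \emph{lost} if it stops without meeting $\overline B(0,\e)$. Before it stops, $M^i_t=h(X^i_t,A^i_t)$ is positive. The equation $\partial_ah+\frac12\Delta h=0$ gives
\[
dM^i=\zeta^i\cdot(dW^i+\xi^idt),\qquad\zeta^i=\sigma|X^i-m|\,\nabla h(X^i,A^i),
\]
with $\xi^i$ as in \eqref{xi}. The drift of $(M^i)^q$ is therefore
\[
q(M^i)^{q-2}\Big(\frac{q-1}{2}|\zeta^i|^2+M^i\zeta^i\cdot\xi^i\Big)\geq-\kappa(M^i)^q,\qquad\kappa=\frac{q\lambda^2}{2(q-1)\sigma^2}.
\]
Thus $Y^i_t=e^{\kappa(t-\ell)}(M^i_t)^q$ is a local submartingale with values in $[0,1]$ for $t\leq\ell$, up to the stopping time. We freeze it at its limit when the particle stops. This limit is $0$ if the particle is lost, because the convex set $U$ has regular boundary.

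Different particles are driven by independent Brownian motions, so $\langle Y^i,Y^j\rangle=0$ for $i\neq j$. Hence $\prod_i(1-Y^i_t)$, taken over the particles starting in $G$, is a supermartingale. By \eqref{hit}, the probability that all of them are lost by time $\ell$ is at most
\[
\prod_i(1-Y^i_0)\leq\exp(-cn\e^{d-2+\beta}).
\]

Suppose that no particle meets $\overline B(0,\e)$ and that neither group is entirely lost by time $\ell$. Then there are $i,j$ such that $X^i_t\in U_+$ and $X^j_t\in U_-$ on $[0,\ell]$, with $A^i_\ell,A^j_\ell\leq w^2$. By \eqref{cones},
\[
|m_t|\leq3w+2|X^i_t-m_t|+|X^j_t-m_t|.
\]
Thus $\|m\|_{L^2(0,\ell)}\leq3w\sqrt\ell+3w/\sigma\leq\rho$.
\end{proof}

\begin{lemma}\label{lem5}
There is $c_1=c_1(d,\sigma)>0$ such that, for each $\ell\geq1$, there are $\rho,c>0$ with the following property. Suppose that each of $G_\pm$ contains at least $n$ particles at time $0$. Then, outside an event of probability $2e^{-cn}$, \eqref{quiet} implies that each of $e^{-\gamma\ell}G_\pm$ contains at least $c_1n/\sqrt\ell$ particles at time $\ell$.
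\end{lemma}
\begin{proof}
We may assume that $n$ is an integer. Fix $G=G_\pm$ and a nonzero smooth function $0\leq\varphi\leq1$ supported in $G$. Consider
\[
\partial_tu-\lambda x\cdot\nabla u+\frac{\sigma^2}{2}|x|^2\Delta u=0,\qquad u(\ell,x)=\varphi(e^{\gamma\ell}x).
\]
By \eqref{polar}, in the variables $(\ln|x|+\gamma t,\,x/|x|)$ this is the backward heat equation on $\R\times\mathbb S^{d-1}$. Let $u$ be the solution given by the heat kernel. Then $u(0,\cdot)\geq3c_1/\sqrt\ell$ on $G$, for some $c_1=c_1(d,\sigma)>0$.

In these variables, $u$ and its derivatives have Gaussian decay in $\ln|x|$. Hence $u$ extends smoothly by $0$ to $x=0$, and $(1+|x|)(|\nabla u|+|\Delta u|)\leq C_\ell$.

Let $S_t=\sum_iu(t,X^i_t)$, where the sum runs over $n$ particles starting in $G$. The drift of each term is
\[
\lambda m_t\cdot\nabla u+\frac{\sigma^2}{2}\big(|m_t|^2-2X^i_t\cdot m_t\big)\Delta u,
\]
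which is bounded in absolute value by $C_\ell(|m_t|+|m_t|^2)$. The martingale part $M$ of $S$ satisfies $d\langle M\rangle_t\leq C_\ell n(1+|m_t|^2)\,dt$. If $\rho$ is small enough, then on the event \eqref{quiet},
\[
S_\ell\geq\frac{2c_1n}{\sqrt\ell}+M_\ell,\qquad\langle M\rangle_\ell\leq C_\ell n.
\]
The exponential martingale inequality gives $\PP(M_\ell\leq-c_1n/\sqrt\ell,\ \langle M\rangle_\ell\leq C_\ell n)\leq e^{-cn}$. Finally, $S_\ell$ is at most the number of particles in $e^{-\gamma\ell}G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Translate a global minimizer in $B(0,1)$ to the origin. The balls $G_\pm$ then lie in the support of the initial law. Choose $\ell\geq1$ such that $c_1/\sqrt\ell\geq e^{-\gamma\ell\beta/4}$, and take $\rho$ from Lemma \ref{lem5}. Set
\[
k_*=\Big\lceil\frac{\ln(2/\e)}{\gamma\ell}\Big\rceil,\qquad n_k=\tfrac12\,8^{-d}Ne^{-\gamma\ell k\beta/4}.
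\]
For $k\leq k_*$ we have $n_k\geq cN\e^{\beta/4}$. Let $E_k$ be the event that each of $e^{-\gamma k\ell}G_\pm$ contains at least $n_k$ particles at time $k\ell$. Chernoff's bound gives $\PP(E_0)\geq1-2e^{-cN}$.

On $E_k$, condition on the past up to time $k\ell$ and dilate space by $e^{\gamma k\ell}$. This preserves the form of \eqref{main_eq} and enlarges the target ball. Apply Lemma \ref{lem4}, with $\e/2$ and $\beta/4$ in place of $\e$ and $\beta$, together with Lemma \ref{lem5}. We find that either some particle meets $\overline B(0,\e/2)$ during $[k\ell,(k+1)\ell]$, or $E_{k+1}$ holds, except with conditional probability at most
\[
4\exp\big(-cn_k\e^{d-2+\beta/4}\big)\leq4\exp\big(-c\e^{-\beta/2}\big).
\]
The event $E_{k_*}$ itself places a particle in $\overline B(0,\e/2)$. For small $\e$, we have $k_*\ell\leq T_\e$, and the probabilities of failure sum to at most $\e/2$. Since $f$ is $1$-Lipschitz, for every $\alpha$,
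\[
\PP\Big(\min_{s\leq T_\e}b_s\leq\min f+\frac\e2\Big)\geq1-\frac\e2.
\]
Now apply Theorem \ref{thm1} conditionally on the initial data, with $K=2+4\alpha$. For $\alpha\geq\alpha_0$ we have $\ln\alpha\geq T_\e$, $1/K\leq\e/2$, and $C\ln K/\alpha\leq\e/2$. This proves (i).

(ii) We use the standard device of hiding a small well. For $y\in B(0,1)$, let $f_y(x)=\min\{|x-y|,\e\}$, which belongs to $\mathcal F$. Let $\widehat\bfX$ solve \eqref{main_eq} with a constant objective, so that $\widehat m_t$ is the arithmetic mean. For every $\alpha$, the solution with objective $f_y$ coincides with $\widehat\bfX$ until some particle meets $\overline B(y,\e)$. Therefore
\begin{equation}\label{sausage}
\PP\Big(\inf_tb_t<\e\Big)\leq\sum_{i=1}^N\PP(y\in\Sigma_i),\qquad\Sigma_i=\bigcup_{t\geq0}\overline B(\widehat X^i_t,\e).
\end{equation}

By It\^o's formula and exchangeability, $v_t=\E|\widehat X^i_t-\widehat m_t|^2$ solves $v'=\big(-2\lambda+d\sigma^2(1-1/N)\big)v$. Hence $v_t\leq4e^{-(2\lambda-d\sigma^2)t}$. Write $\widehat X^i=X^i_0+V+M$, where $V$ is the drift part and $M$ is the martingale part. The expected total variation of $V$ and $\E\langle M\rangle_\infty$ are then bounded by a constant $C(d,\lambda,\sigma)$.

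Cut the path each time it has moved a distance $\e$ from the previous cut, and let $J$ be the number of completed pieces. On each such piece, the increment of $V$ or of $M$ has norm at least $\e/2$. By optional stopping,
\[
\E J\leq\frac2\e\,\E\int_0^\infty|dV_t|+\frac4{\e^2}\,\E\langle M\rangle_\infty\leq\frac{C}{\e^2}.
\]
The set $\Sigma_i$ is covered by $J+1$ balls of radius $2\e$, so $\E|\Sigma_i|\leq C\e^{d-2}$. The average of the right-hand side of \eqref{sausage} over $y\in B(0,1)$ is thus at most $CN\e^{d-2}$. That side does not depend on $\alpha$, and a suitable choice of $y$ proves (ii).
\end{proof}

\subsection{Remark on the case $\sigma=0$}\label{ssec:det}
Without noise, the martingale $M$ in the last proof vanishes, and the bound in Theorem \ref{thm2} (ii) becomes $CN\e^{d-1}$. So the deterministic system cannot attain the exponent $d-2$.

It can also lose a minimizer that it has already found. Let $d=1$, and let $F$ be a primitive of $\omega$. By the definition of $m_t$,
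\[
\frac{d}{dt}\sum_{i=1}^NF(X^i_t)=-\lambda\sum_{i=1}^N\omega(X^i_t)(X^i_t-m_t)=0.
\]
The distances between particles decay like $e^{-\lambda t}$, so the particles have a common limit $x_\infty$. It is determined by
\begin{equation}\label{exact}
F(x_\infty)=\frac1N\sum_{i=1}^NF(x^i_0).
\end{equation}
In particular, the consensus point studied in \cite{CK22} is the median of the measure $e^{-\alpha f}dx$ on $[x^1_0,x^2_0]$.

\begin{example}
Let $f(x)=\big||x|-1\big|$, $x^1_0=-1-a_1$, and $x^2_0=1+a_2$, where $0<a_1<a_2<1$. Choose $F$ to be odd. Then
\[
\alpha F(x)=e^{-\alpha(1-x)}-e^{-\alpha}\quad(0\leq x\leq1),\qquad\alpha F(1+a)=2-e^{-\alpha}-e^{-\alpha a}\quad(a\geq0).
\]
By \eqref{exact}, we have $x_\infty\in(0,1)$ and
\[
e^{-\alpha f(x_\infty)}=e^{-\alpha}+\tfrac12\big(e^{-\alpha a_1}-e^{-\alpha a_2}\big).
\]
Each particle passes a global minimizer, so $\min_tb_t=0$. Yet $f(x_\infty)\to a_1=b_0$ as $\alpha\to\infty$, and the swarm ends at the level where it began. For every fixed $\sigma>0$, in contrast, Corollary \ref{cor} shows that $f(X_\infty)\to0$ in probability.
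\end{example}

\begin{thebibliography}{99}

\bibitem{BRV25} S. Bonandin, K. Riedl, and S. Veneruso, Strong global convergence of the consensus-based optimization algorithm, arXiv:2512.10654.

\bibitem{BRV26} S. Bonandin, K. Riedl, and S. Veneruso, Exploiting structure with anisotropic consensus-based optimization, arXiv:2607.10205.

\bibitem{BHW24} J. Byeon, S.-Y. Ha, and J.-H. Won, Discrete consensus-based optimization, arXiv:2403.03430.

\bibitem{CCTT18} J. A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse, An analytical framework for consensus-based global optimization method, Math. Models Methods Appl. Sci. 28 (2018), 1037--1066.

\bibitem{CK22} Y.-P. Choi and D. Koo, One dimensional consensus based algorithm for non-convex optimization, arXiv:2109.04890.

\bibitem{CLS25} Y.-P. Choi, S. Lee, and S. Song, A modified consensus-based optimization model: consensus formation and uniform-in-time propagation of chaos, arXiv:2511.19116.

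\bibitem{FKR24} M. Fornasier, T. Klock, and K. Riedl, Consensus-based optimization methods converge globally, SIAM J. Optim. 34 (2024), 2973--3004.

\bibitem{FS24} M. Fornasier and L. Sun, A PDE framework of consensus-based optimization for objectives with multiple global minimizers, arXiv:2403.06662.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

\bibitem{HJK20} S.-Y. Ha, S. Jin, and D. Kim, Convergence of a first-order consensus-based global optimization algorithm, Math. Models Methods Appl. Sci. 30 (2020), 2417--2444.

\bibitem{PTTM17} R. Pinnau, C. Totzeck, O. Tse, and S. Martin, A consensus-based model for global optimization and its mean-field limit, Math. Models Methods Appl. Sci. 27 (2017), 183--204.

\bibitem{S64} F. Spitzer, Electrostatic capacity, heat flow, and Brownian motion, Z. Wahrscheinlichkeitstheorie verw. Gebiete 3 (1964), 110--121.

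\bibitem{TW20} C. Totzeck and M.-T. Wolfram, Consensus-based global optimization with personal best, Math. Biosci. Eng. 17 (2020), 6026--6044.

\end{thebibliography}

\end{document}
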